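# The Lifetime of Validity in Conformal Credal Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In conformal credal self-supervised learning (CCSSL), a classifier is trained on sets of label distributions built from its own conformal p-values. The attraction of these pseudo-labels is their validity guarantee. However, the same $L$ calibration points are used in every round, so the model comes to depend on them. We study what remains of the guarantee.

For an idealized CCSSL learner, which moves each prediction separately toward its credal target, validity holds forever with two classes. With $K\ge3$ classes it can collapse: the true label ends up with possibility $1/(L+1)$ with probability almost $(K-2)/(K-1)$. For $4\le K\le L$, the margin score, full update steps and instances satisfying a regularity condition, the worst-case time to a constant violation is $\Theta(\log L/\log K)$ rounds.

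We then determine how well any labeler can do against arbitrary learners, given the marginal distribution on a finite instance space. For $2\le K\le L\le T\le e^{\sqrt L}$, staying valid for $T$ rounds and within a fixed factor $C>1$ of the population possibilities requires an additive slack of order $\log L\cdot\log T/L$, and this order is attained.

## 1 Introduction

Self-training lets a model label its own unlabeled data, at the risk of reinforcing its own mistakes. Credal pseudo-labels reduce this risk by offering a set of target distributions (Lienen and Hüllermeier, 2021). Lienen, Demir and Hüllermeier (2023) construct these sets by inductive conformal prediction. Their method, CCSSL, is meant to inherit *strong validity*: the true label receives possibility at most $\delta$ with probability at most $\delta$. In their Section 5.3, they take this guarantee to be available during the whole of training.

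The conformal argument, however, covers only the first round. The first pseudo-labels depend on the calibration data, and hence so does the second model. One may hope that this is harmless, because the learner sees only ranks, and each calibration point changes a given rank count by at most one.

In our work, we show that the credal update can amplify this single rank exponentially. We analyze a learner of unlimited capacity without data augmentation. With two classes, its pseudo-labels remain exactly valid (Theorem 1). A third class of arbitrarily small probability suffices to destroy validity. With four classes and the margin score, this can happen even when training starts from the true conditional distribution (Theorem 2). For that score, full steps and $4\le K\le L$, we determine the worst-case time to failure on regular instances (Theorem 3). Postponing failure for $T$ rounds takes a calibration set of size exponential in $T$.

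This raises the question of how far the labeling step can be improved. We answer it for arbitrary learners and a known marginal on a finite instance space. In the range $K\le L\le T\le e^{\sqrt L}$, no labeler retains the conformal resolution $1/(L+1)$, and the unavoidable loss is a factor of order $\log L\cdot\log T$ (Theorem 4). A labeler with memory loses no more than this (Theorem 5).

## 2 Related Work

Conformal prediction rests on exchangeability (Vovk et al., 2005), and its possibilistic reading is due to Cella and Martin (2022). It is known that feedback endangers this argument. Chau et al. (2026) point out that a fixed calibration set loses the usual guarantee once it has influenced later models. Yang et al. (2026) determine the worst-case loss when scores may be refitted arbitrarily on reused calibration cases.

Closest to our examples is Chopra (2026). He studies scores that depend on calibration class counts and shows that coverage can fail because a calibration point contributes to its own count. Our examples exploit the same kind of asymmetry. Here it enters through the p-values alone, and the prescribed CCSSL update amplifies it.

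Reusing a sample is the subject of adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). Nearly optimal bounds for additive accuracy are now available (Gribelyuk et al., 2026), and Huh (2026) exploits a known marginal. Additive accuracy cannot be better than order $L^{-1/2}$, so it does not resolve small p-values. Ghazi et al. (2025) obtain relative accuracy under differential privacy for queries fixed in advance, with an additive term that has more logarithmic factors and depends on the domain size.

Our labeler builds on private multiplicative weights (Hardt and Rothblum, 2010), the exponential mechanism (McSherry and Talwar, 2007), and per-point privacy accounting (Kaplan et al., 2021; Cohen and Lyu, 2023). Ghazi et al. also combine multiplicative weights with such accounting. Our addition is an update rule under which almost every point is updated only $O(\log L)$ times.

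Our lower bound uses fingerprinting with one-time pads (Hardt and Ullman, 2014; Steinke and Ullman, 2015) and a selection argument in the style of Steinke and Ullman (2017). The related bound of Lyu and Talwar (2025), for an entirely unknown distribution, grows as $\log T$ times the square root of the logarithm of the domain size. By repeatedly thinning the population, we obtain a full factor $\log L$ on a domain of size $O(L)$ with known marginal. We also need guarantees only for individual rounds.

## 3 Conformal Credal Self-Training

In this section, we recall the construction of Lienen et al. (2023) and specify the learner to be analyzed.

### 3.1 Conformal Credal Pseudo-Labels

Let $\mathcal Y=\{1,\dots,K\}$. The calibration points $(X_i,Y_i)$, $i\le L$, and a test point $(X,Y)$ are i.i.d. from $P$. In round $t$, the model assigns a distribution $p_t(x)$ on $\mathcal Y$ to each $x\in\mathcal X$. CCSSL uses either the *margin score* or the *ratio score*,

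$$\alpha_t(x,y)=\max_{y'\ne y}p_t(x)(y')-p_t(x)(y)\qquad\text{or}\qquad \alpha_t(x,y)=\frac{\max_{y'\ne y}p_t(x)(y')}{p_t(x)(y)+\gamma},$$

where we take $\gamma>0$. The p-values and normalized possibilities are

$$\rho_t(x,y)=\frac{1+|\{i:\alpha_t(X_i,Y_i)\ge\alpha_t(x,y)\}|}{L+1},\qquad \pi_t(x,y)=\frac{\rho_t(x,y)}{\max_{y'}\rho_t(x,y')}.\tag{1}$$

We say that the calibration points in the numerator of $\rho_t(x,y)$ are *counted* for $(x,y)$. If the labels are ordered so that $\pi_1\le\dots\le\pi_K=1$, the credal pseudo-label $\mathcal Q_\pi$ consists of the distributions $q$ with $q_1+\dots+q_i\le\pi_i$ for all $i$.

Write $\mathrm{err}_t(\delta)=\Pr(\pi_t(X,Y)\le\delta)$, with probability over the calibration and test data. Round $t$ is *valid* if $\mathrm{err}_t(\delta)\le\delta$ for all $\delta\in[0,1]$. This implies strong validity as stated by Lienen et al., namely $\Pr(\max_{y\in A}\pi_t(X,y)\le\delta,\ Y\in A)\le\delta$ for every $A\subseteq\mathcal Y$. Each of our negative results involves a single fixed $A$, so it applies to that formulation too.

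### 3.2 An Idealized Learner

The CCSSL loss of a prediction $p$ is $\min_{q\in\mathcal Q_\pi}D_{KL}(q\,\|\,p)$. Denote the minimizer by $\mathrm{Proj}(p,\pi)$. Starting from a model $p_0$ that does not depend on the calibration data, our learner follows

$$p_{t+1}(x)=(1-h)\,p_t(x)+h\,\mathrm{Proj}\big(p_t(x),\pi_t(x,\cdot)\big),\qquad 0<h\le1.\tag{2}$$

This is a natural gradient step of size $h$ at every input, and $h=1$ fits the current targets exactly. It models unlimited capacity and unlabeled data, without augmentation. We omit the supervised loss, which for such a learner affects only the finitely many labeled training inputs. We call $(P,p_0)$ an *instance*.

## 4 Validity Under Self-Training

In the following, we state our results on the learner (2). All proofs are in the appendix.

### 4.1 Two Classes Preserve Validity

With two classes, each round applies one monotone map to all predicted probabilities. The map depends on the calibration data, but it cannot reverse a comparison.

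**Theorem 1 (Persistence).** *Let $K=2$. For either score, every $h$, every instance and every $\delta\in[0,1]$, the learner (2) satisfies $\Pr(\inf_t\pi_t(X,Y)\le\delta)\le\delta$.*

### 4.2 A Third Class Can Destroy Validity

**Theorem 2 (Collapse).** *Consider the learner (2) with any $L\ge1$ and any $h$.*

*(a) For $K\ge3$ and either score, there is an instance with*
$$\liminf_{t\to\infty}\ \mathrm{err}_t\Big(\frac1{L+1}\Big)\ge\frac{K-2}{K-1}-\frac2{L+1}.$$

*(b) For $K\ge4$ and the margin score, there is an instance in which $p_0$ is the true conditional distribution and*
$$\liminf_{t\to\infty}\ \mathrm{err}_t\Big(\frac1{L+1}\Big)\ge\frac{K-3}{K-1}-\frac2{\sqrt{L+1}}.$$

The mechanism resembles a ladder. Projection moves probabilities onto rungs at multiples of $1/(L+1)$. Each calibration point counts itself and therefore keeps its rung. A label of negligible probability makes every other point on that rung look slightly less conforming. Such a point loses one rank, is projected one rung down, and meets the same situation again.

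The examples do not rely on a continuum of inputs. Their trajectory arguments need only that the test input differs from the calibration inputs. They therefore also apply on a uniform finite grid, with probabilities that change by $o(1)$ as the grid is refined.

### 4.3 The Lifetime Is Logarithmic

Define the *noise-free process* by replacing the count in (1) with $L$ times the corresponding probability under $P$. We call an instance *$D$-regular* if, in every round of this process, the score of $(X,Y)$ has a density bounded by $D$, and the largest p-value at each $x$ is at least $1/D$.

**Theorem 3 (Lifetime).** *Consider the learner (2) with the margin score.*

*(a) On a $D$-regular instance, for all $h,t,\delta$,*
$$\mathrm{err}_t(\delta)\le\delta+4\,(16D^2+2K)^t/\sqrt L .$$

*(b) Let $h=1$ and $K\ge4$, and let $L$ exceed an absolute constant. There is a $20K$-regular instance with*
$$\mathrm{err}_t\Big(\frac1{L+1}\Big)\ge\frac1{21}\qquad\text{for all }\ t>1+\frac{\log(L+1)}{\log((K-1)/2)}.$$

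Call the first round in which some $\mathrm{err}_t(\delta)$ exceeds $\delta+1/25$ the *lifetime*. For $h=1$, $4\le K\le L$ and large $L$, the shortest lifetime among $20K$-regular instances is thus $\Theta(\log L/\log K)$. In the example for (b), the noise-free process is valid forever and stationary after one round.

## 5 Optimal Pseudo-Labeling Under Feedback

We now allow arbitrary learners and arbitrary replacements for (1).

### 5.1 Resolution

Fix either score. A *labeler* receives the calibration data and the marginal $\mu>0$ of $X$ on a finite set $\mathcal X$. Knowledge of $\mu$ represents unlimited unlabeled data. In each of $T$ rounds, a *learner* submits a model $p_t$, and the labeler returns normalized possibilities $\pi_t$ for all inputs. Both may use memory and randomness. The learner has access to the calibration data only through earlier pseudo-labels.

The population p-value of a pair $z=(x,y)$ is $\rho_t^*(z)=P\{z':\alpha_t(z')\ge\alpha_t(z)\}$. Let $\pi^*_t$ be its normalization as in (1). Fix $C>1$. A labeler has *resolution* $\eta$ if, for every $\mathcal X$, $P$, learner and round $t\le T$, that round is valid and

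$$\Pr\big(\pi_t(z)\le C\pi_t^*(z)+\eta\ \text{ for all }z\big)\ge 2/3.\tag{3}$$

Without feedback, conformal p-values with the largest raised to one meet these requirements for $C=3$ and $\eta=1/(L+1)$. Indeed, a uniform empirical distribution function stays below the line $3u$ with probability $2/3$ (Daniels, 1945).

### 5.2 Feedback Costs Resolution

**Theorem 4 (Lower bound).** *For every $C>1$ there are $c>0$ and $L_0$ such that, if $K\ge2$ and $L_0\le L\le T\le e^{\sqrt L}$, no labeler has resolution $c\log L\cdot\log T/L$.*

The proof uses $\Theta(\log L)$ stages. Each stage halves a subpopulation while removing slightly more than half of its calibration points. The learner in the proof is tailored to $P$, as a guarantee for all learners and distributions must permit.

### 5.3 A Matching Labeler

Our labeler maintains an estimate $q$ of $P$ and consults the calibration data only to correct it. Choose $\kappa\in(0,1/100]$ with $(1+10\kappa)/(1-10\kappa)\le C$, and put

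$$n=\frac L2,\quad R=\Big\lceil\frac{6\log L}{\kappa^2}\Big\rceil,\quad M=\lceil TL^4e^{\kappa R}\rceil,\quad \varepsilon=\frac\kappa{56R},\quad \tau=\frac{13\log M}{\kappa n}.$$

Draw $N\sim\mathrm{Poisson}(n)$, and let $n\hat P(B)$ count the first $N$ calibration points that lie in $B$. Initially, $q(x,y)=\mu(x)$ and every pair has *level* $0$. A pair is *retired* after $R$ updates. This state persists across calls to Algorithm 1.

> **Algorithm 1** Estimating $P(A)$ for $A\subseteq\mathcal X\times\mathcal Y$
>
> 1. For $-R\le j\le R$, let $B_j$ consist of the non-retired pairs in $A$ at level $j$.
> 2. For $s=\pm1$ and $-R\le r\le R$, compute
> $$g_s(j)=s(\hat P-q)(B_j)-4\kappa(\hat P+q)(B_j)-3\tau,\qquad S_{s,r}=\varepsilon n\sum_{j=-R}^{r}g_s(j).$$
> 3. Draw one action with probability proportional to its weight. The action *stop* has weight $1$, and $(s,r)$ has weight $M^{-1}\exp(S_{s,r}-\kappa r)$.
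> 4. On *stop*, return $q(\bigcup_jB_j)$. On $(s,r)$, update every $z\in\bigcup_{j\le r}B_j$: multiply $q(z)$ by $e^{2s\kappa+\kappa^2}$ and subtract $s$ from its level. Then go to line 1.

In each round, the labeler applies Algorithm 1 to at most $KL+1$ upper level sets of the score and slightly inflates the answers, as specified in Appendix C. It returns $\pi_t\equiv1$ if $N>L$ or once $M$ actions have been drawn.

**Theorem 5 (Optimality).** *For every $C>1$ there are $c'$ and $L_0$ such that, if $L\ge L_0$, $2\le K\le L$ and $T\ge1$, this labeler has resolution $\eta=c'\log L\cdot\log(TL)/L$. Moreover, with probability at least $1-2/L$, the inequalities $\rho_t^*\le\pi_t\le C\pi^*_t+\eta$ hold in all $T$ rounds simultaneously.*

## 6 Conclusion

Conformal pseudo-labels are valid when first issued, but learning from them can undo the guarantee. For the idealized CCSSL learner, this never happens with two classes and can happen with any larger number. Given the marginal, a different labeler restores validity against every learner, and its loss in resolution is optimal up to a constant for $K\le L\le T\le e^{\sqrt L}$.

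Our examples are worst cases that depend on $L$. They do not contradict the low error rates that Lienen et al. measured for deep networks. It remains open whether augmentation or limited capacity prevents the amplification in practice, and whether the optimal resolution is attainable without passing over the whole instance space.

## Appendix A. Validity Under Self-Training: Proofs

We first describe the projection by the classical convex minorant argument (cf. Barlow et al., 1972).

**Lemma 1 (Projection).** *Let $p_1\le\dots\le p_K$ and $\pi_1\le\dots\le\pi_K=1$. Put $u_i=p_1+\dots+p_i$ and $u_0=\pi_0=0$.*

*(i) Let $q\in\mathcal Q_\pi$ be positive exactly where $p_i\pi_i>0$. Suppose that on these labels $q_i/p_i$ is nondecreasing, and increases from $i$ to $i+1$ only if $q_1+\dots+q_i=\pi_i$. Then $q=\mathrm{Proj}(p,\pi)$.*

*(ii) The projection has nondecreasing entries, and its $i$-th partial sum is*
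$$\max_{m\in[0,K]}\ \min_{0\le j\le K}\{\pi_j+m(u_i-u_j)\}.$$

*Proof.* Labels with $p_i\pi_i=0$ must receive mass zero and can be dropped. Let $\ell_i=\log(q_i/p_i)$. Let $U_i$ and $U'_i$ be the partial sums of $q$ and of a feasible $q'$. Summation by parts gives

$$D_{KL}(q'\|p)-D_{KL}(q\|p)=D_{KL}(q'\|q)+\sum_{i<K}(U_i-U_i')(\ell_{i+1}-\ell_i).$$

Every term is nonnegative, which proves (i).

Let $G$ be the greatest convex minorant of the points $(u_j,\pi_j)$. Its increments $G(u_i)-G(u_{i-1})$ satisfy (i), and so are nondecreasing. Its slopes lie in $[0,1/p_K]\subseteq[0,K]$. Writing $G$ as the maximum of its supporting lines proves (ii). ∎

Both scores order the possibilities like the probabilities. Hence the label order of $p_0(x)$ can be used in Lemma 1 in every round.

### A.1 Proof of Theorem 1

For $K=2$, both scores are strictly decreasing functions of $p_t(x)(y)$. Thus $\rho_t(x,y)=F_t(p_t(x)(y))$ for a nondecreasing $F_t>0$. The smaller probability $q\le1/2$ is updated to

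$$\psi_t(q)=\min\{q,\ (1-h)q+hF_t(q)/F_t(1-q)\}.$$

This map is nondecreasing and fixes $1/2$. Setting $\psi_t(1-q)=1-\psi_t(q)$ extends it to a nondecreasing map on $[0,1]$ with $p_{t+1}(x)(y)=\psi_t(p_t(x)(y))$.

A calibration point counted in round $t$ is therefore counted in round $t+1$. So $\pi_t\ge\rho_t\ge\rho_0$ for all $t$, and $\rho_0(X,Y)$ is an ordinary conformal p-value. ∎

### A.2 Proof of Theorem 2

In all examples, $X$ is uniform on $[0,1]$, and a set $A$ of $k$ labels always has equal predicted probabilities. Calibration points with $Y_i\in A$ are called *ladder points*, and we put

$$a(x)=\frac{1+|\{i:X_i\le x,\ Y_i\in A\}|}{L+1}.$$

If only ladder points are counted for a pair, its p-value is at most the largest $a(X_i)$ among them. If none is counted, it equals $1/(L+1)$.

*Construction.* Let $m=1$ in (a) and $m=2$ in (b). Put $k=K-m-1$ and $q^*=k/(K-1)$. In the prediction with parameters $(q,\omega)$, there are $m$ top labels of probability $(1-q)/m$ each, the labels in $A$ have $(1-\omega)q/k$ each, and the last label has $\omega q$. Start from

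$$q_0(x)=q^*-(2-x)\theta,\qquad \omega=\sigma x,\qquad \theta=\frac1{4(L+1)},$$

where $0<\sigma\le\theta/(KL)$ is chosen below. In (a), $Y$ is a fixed element of $A$. In (b), $Y$ is drawn from $p_0(X)$, and we exclude the event, of probability at most $L\sigma$, that a calibration point has the last label.

As long as $q<q^*$, the top labels have probability above $1/(K-1)$ and all others below it. In (a), every top score is then smaller than every score of a label in $A$. In (b), top scores are zero and all others are positive. So the top labels have p-value one, and only ladder points are counted for labels in $A$.

Let $b_t(x)$ be the common possibility of the labels in $A$. The last label never violates its constraint, because $\sigma\le1/(L+1)$. By Lemma 1, $\omega$ is preserved and

$$q_{t+1}(x)=\min\{q_t(x),\ (1-h)q_t(x)+hb_t(x)\}.\tag{4}$$

Let $s(q,\omega)$ be the score of a label in $A$. All parameters stay in the rectangle $[\min\{q_0(0),1/(L+1)\},q^*]\times[0,1/K]$. There, $s$ has continuous derivatives $\partial_qs<0$ and $\partial_\omega s>0$. We can therefore choose $\sigma$ so small that

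$$x<x'\ \text{ and }\ q'-q\ge\theta(x'-x)\quad\Longrightarrow\quad s(q',\sigma x')<s(q,\sigma x).\tag{5}$$

*Ladder points keep their ranks.* We claim that $q_t(x')-q_t(x)\ge\theta(x'-x)$ whenever $x<x'$ and $x'$ is the input of a ladder point. This holds for $t=0$. If it holds for $t$, then (5) shows that no ladder point to the right of $x$ is counted for $x$. It also gives

$$b_t(x')=a(x')\ge a(x)+\theta\ge b_t(x)+\theta .$$

So (4) preserves the claim. In particular, $q_t(X_i)\to\min\{q_0(X_i),a(X_i)\}$ for every ladder point.

*Other points descend.* Let $x$ differ from all calibration inputs and satisfy $a(x)\le q_0(0)$. Let $q_\infty$ be the limit of the nonincreasing sequence $q_t(x)$. A ladder point with $X_i<x$ and $a(X_i)\ge q_\infty$ has limiting score $s(a(X_i),\sigma X_i)<s(q_\infty,\sigma x)$. It is therefore eventually not counted.

Hence eventually $b_t(x)\le b$, where $b$ is the maximum of $1/(L+1)$ and the values $a(X_i)<q_\infty$. If $q_\infty>1/(L+1)$, then $b<q_\infty$, and (4) decreases $q_t(x)$ by at least $h(q_\infty-b)$ in every late round. This is impossible. So $b=1/(L+1)$, and $b_t(x)=1/(L+1)$ eventually.

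*Probability.* Let $B$ be the number of the $L+1$ data points with label in $A$. By exchangeability,

$$\Pr\big(Y\in A,\ a(X)\le q_0(0)\big)=\frac{\mathbb E\min\{B,\lfloor(L+1)q_0(0)\rfloor\}}{L+1}.$$

In (a), $B=L+1$, and this is at least $q^*-3/(2(L+1))$. In (b), $B$ is binomial with success probability at least $q_0(0)+\theta/2-\sigma\ge q_0(0)$, and $\mathbb E(\mathbb EB-B)_+\le\sqrt{L+1}/4$. We thus lose at most a further $1/(4\sqrt{L+1})+L\sigma$. Fatou's lemma gives both bounds. ∎

### A.3 Proof of Theorem 3

**Part (a).** Mark the noise-free process by bars. Let $\epsilon_t$ be the largest difference, over all $x$, between corresponding partial sums of $p_t(x)$ and $\bar p_t(x)$. The scores then differ by at most $4\epsilon_t$.

Let $\Delta_t$ be the uniform distance between the empirical and true distribution functions of $\bar\alpha_t(X_i,Y_i)$. These variables are i.i.d., so $\Pr(\Delta_t>u)\le2e^{-2Lu^2}$ (Massart, 1990), and $\mathbb E\Delta_t\le2/\sqrt L$. Regularity gives

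$$|\rho_t-\bar\rho_t|\le r_t:=\Delta_t+8D\epsilon_t,\qquad|\pi_t-\bar\pi_t|\le2Dr_t .$$

Lemma 1(ii) yields $\epsilon_{t+1}\le2Dr_t+2K\epsilon_t$, and hence $r_{t+1}\le\Delta_{t+1}+(16D^2+2K)r_t$. Since $\epsilon_0=0$, we get $\mathbb Er_t\le4(16D^2+2K)^t/\sqrt L$.

Finally, $\pi_t(X,Y)\le\delta$ implies $\bar\rho_t(X,Y)\le\delta+r_t$. Given the calibration data, this has probability at most $\delta+r_t$.

**Part (b).** *Construction.* Let $A=\{3,\dots,K-1\}$, $k=K-3$, $\sigma=1/(K(L+1))$ and

$$v_x(r,q)=\Big(1-r,\ \ r-q,\ \ \underbrace{\tfrac{(1-\sigma x)q}{k},\dots,\tfrac{(1-\sigma x)q}{k}}_{k},\ \ \sigma xq\Big).$$

For $x\le1/4$, let $Y=3$ and $p_0(x)=v_x(1/2,\beta(x)/2)$, where $\beta(x)=1/4+x/3\le1/3$. For $x>1/4$, let $Y=2$ and $p_0(x)=v_x(0.45+x/20,\,0)$. The function $(1-\sigma x)\beta(x)$ has derivative at least $1/4$. Put $w=a(1/4)$ and assume $0.2\le w\le0.4$, which has probability $1-o(1)$ as $L\to\infty$.

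*The first round.* Label 1 is always a top label and never true, so it always has p-value one. For $x\le1/4$, the initial score of label 3 is at least $1/3$ and strictly decreasing in $x$. That of label 2 lies in $[1/8,1/6]$. The true scores for $x>1/4$ are below $1/8$. Thus, for $x\le1/4$, labels 2 and 3 have possibilities $w$ and $a(x)$. We claim that

$$p_1(x)=v_x(w,q_1(x)),\qquad q_1(x)=\min\{a(x),\beta(x)w\}.$$

This vector is feasible. Its ratios to $p_0(x)$ on $\{3,\dots,K\}$, $\{2\}$ and $\{1\}$ are

$$\frac{2q_1}\beta\ \le\ \frac{2(w-q_1)}{1-\beta}\ \le\ 2(1-w).$$

The first inequality is strict only if $q_1=a(x)$, and the constraint of label 2 is tight. Lemma 1(i) proves the claim.

The score of label 3 is now $1-w-c(x)/k$, where $c(x)=(1-\sigma x)q_1(x)\le w/3$. If $x<x'$ and $x'$ is a ladder input, then $c(x)<c(x')$, because this holds for both $(1-\sigma x)a(x)$ and $(1-\sigma x)\beta(x)w$.

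*Later rounds.* We show by induction that, for $t\ge1$:

1. For $x>1/4$, label 2 has probability at least $w$, and hence score at most $1-2w$.
2. For $x\le1/4$, $p_t(x)$ arises from $p_1(x)$ by rescaling $\{3,\dots,K\}$ to a total mass $q_t\le q_1$, and $\{1,2\}$ to $1-q_t$.
3. Ladder points have $q_t=q_1$.

These hold for $t=1$, since initially every ladder point is counted for label 2. Suppose they hold for $t$. Ladder points have scores at least $1-4w/3$. For $x\le1/4$, label 2 has score at most

$$\frac{1-2w+q_1}{1-q_1}\le\frac{1-5w/3}{1-w/3}\le1-\frac{4w}3 .$$

So label 2 has possibility at least $w$ at every input, which preserves 1. For $x\le1/4$, only the constraints of $A$ can be violated. Lemma 1(i) then preserves 2, with $q_{t+1}=\min\{q_t,\pi_t(x,3)\}$. Finally, a ladder point has possibility $a(X_i)\ge q_1(X_i)$, which preserves 3.

*Amplification.* Let $x$ differ from all calibration inputs and satisfy $a(x)\le1/20$. Then $x<1/4$, and $q_1=a$ on $[0,x]$. Put $d_t=a(x)-q_t(x)$. By 2, the score of $(x,3)$ is at least

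$$1-w+\frac{d_t}2-\frac{(1-\sigma x)q_t(x)}k .$$

Only ladder points with $X_i<x$ can therefore be counted. A counted point satisfies $(1-\sigma X_i)a(X_i)\le(1-\sigma x)q_t(x)-kd_t/2$, which implies $a(X_i)<q_t(x)-kd_t/2$.

Consequently, either $\pi_t(x,3)=1/(L+1)$ or $d_{t+1}>(1+k/2)d_t$. The first alternative persists once it occurs, because the score of $(x,3)$ never decreases. All $d_t$ are multiples of $1/(L+1)$, and $d_1=0$. So $\pi_t(x,3)>1/(L+1)$ implies

$$1\ge d_{t+1}\ge\frac{((K-1)/2)^{t-1}}{L+1},$$

which fails for the stated $t$. As $(L+1)\,a(X)$ agrees on $X\le1/4$ with the uniform rank of $X$ among all $L+1$ inputs, the event considered has probability $1/20-o(1)$.

*Regularity.* The first-round computation also applies to the noise-free process, with $a(x)=(1+Lx)/(L+1)$. For $x>1/4$, label 2 receives probability $\min\{0.45+x/20,\ (1+Lx)/(L+1)\}$. In rounds 0 and 1, the true score therefore decreases in $x$ at rate at least $1/(20k)$, with a downward jump at $1/4$. In round 1, the true label again has p-value $(1+Lx)/(L+1)$, so no constraint is violated and the process is stationary. Label 1 always has p-value one. The instance is thus $20K$-regular. ∎

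## Appendix B. Proof of Theorem 4

We construct a random distribution and a learner, and then establish two lemmas, on selection and on depletion. Asymptotics refer to $L\to\infty$ with $C$ fixed. Set

$$g=\lceil20000C\rceil,\quad H=\lfloor\tfrac18\log_2L\rfloor,\quad d=\lfloor\tfrac14\log_gT\rfloor,\quad s=\lfloor H/(20g)\rfloor,\quad n=gds\,4^H .$$

**The distribution.** Take a set $V$ of $n$ *users*. Let $\mu$ be uniform on $\mathcal X=V\times\{0,1\}^H\times\{1,\dots,2b\}$, where $b$ is least such that $N=|\mathcal X|\ge4L$. For large $L$, we have $b\ge L^{1/9}$ and $N\le5L$. Each user $v$ independently has a uniformly random *secret point* $(v,w_v,r_v)$. Secret points have label 2, and all other points have label 1.

Put $\delta=ds/(100N)$, which has order $\log L\cdot\log T/L$. Suppose that a labeler has resolution $\delta/2$. Its guarantees hold for each value of the secrets, and hence on average over them.

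A *cell* is a set $\{(v,w)\}\times\{1,\dots,2b\}$. It contains at most $b/2$ calibration inputs in expectation. By Chernoff's bound, with probability $1-o(1)$ no cell contains more than $b$. On the exceptional event, modify the labeler to return $\pi_t\equiv1$. It remains valid and satisfies (3) with $0.65$ in place of $2/3$.

Using only the calibration inputs, mark exactly $b$ points in each cell. Outside the exceptional event, include all calibration inputs among them. Let $V^{\rm ex}$ be the set of *exposed* users, whose secret point is marked.

Users are exposed independently with probability $1/2$. The labeler's data are determined by the calibration inputs and the exposed secrets. Given these, the strings $w_v$ of unexposed users are independent and uniform.

**The learner.** Start with $V_0=V$. In stage $j=1,\dots,H$, list the users with those in $V_{j-1}$ first, and take the first $n2^{-j-1}$. Split them into *groups* of $s$ users, the groups into *tuples* of $g$ groups, and the tuples into *blocks* of $d$ tuples.

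For each group $G$, draw $\lambda_G$ uniformly from $[0,1]$ and then independent bits $e_v\sim\mathrm{Bernoulli}(\lambda_G)$ for $v\in G$. Put $c_v=w_{v,j}\oplus e_v\oplus1$.

A *choice* $I$ in a block picks one group from each tuple, so there are $m=g^d$ choices. Let $e(I)\le ds$ be the sum of the bits in these groups, and let

$$B_I=\{(v,w,r):\ v\text{ is in a group of }I,\ w_j=c_v\}.$$

The model $p^I$ predicts $(\frac32,\frac12,1,\dots,1)/K$ on $B_I$ and the uniform distribution elsewhere. For either score, $B_I\times\{2\}$ is the set of pairs with largest score, and $B_I\times\{1\}$ has the smallest score. On $B_I\times\{2\}$, we therefore have $\pi^*=P(B_I\times\{2\})=e(I)/N$. We say that the labeler *accepts* $I$ if it returns $\pi\le\delta$ on all of $B_I\times\{2\}$.

For each block, the learner submits $p^{I_1},\dots,p^{I_{m^2}}$ with independent uniform choices $I_t$. It then *selects* the choice given by Lemma 2.

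At the end of the stage, each $v\in V_{j-1}$ is independently kept in $V_j$. The probability is $(1+e_v-\lambda_G)/2$ if $v$ lies in a selected group $G$, and $1/2$ otherwise. The learner uses at most $4^Hm^2\le L^{1/4}T^{1/2}\le T$ rounds.

**Lemma 2 (Selection).** *For each block there is a choice $f$, depending only on the block's choices $I_t$ and their acceptance bits, such that $\mathbb E\sum_{G\in f}\lambda_G\le0.4d$.*

*Proof.* Regard the labeler's coins as drawn in advance. Let $a_t(I)$ indicate whether it would accept $I$ in round $t$ of the block. Let $\mathcal T_t=(I_r,a_r(I_r))_{r<t}$, and let $I^*$ minimize $e(I)$.

The choice $I_t$ is uniform and independent of $(I^*,\mathcal T_t,a_t(\cdot))$. The chain rule for mutual information thus gives

$$\sum_{t\le m^2}\frac1m\sum_I\mathrm{MI}\big(I^*;a_t(I)\mid\mathcal T_t\big)\le\log m .$$

Fix a round $t$ whose term is smallest. Put $u(I)=\mathbb E[a_t(I)\mid\mathcal T_t]$ and $u'(I)=\mathbb E[a_t(I)\mid\mathcal T_t,I^*]$. By Pinsker's inequality, $\mathbb E\sum_I(u(I)-u'(I))^2\le\log m/(2m)=o(1)$. Let $f$ maximize $u$. Then

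$$\mathbb E\,a_t(f)=\mathbb E\,u(f)\ge\mathbb E\,u(I^*)\ge\mathbb E\,u'(I^*)-o(1)=\mathbb E\,a_t(I^*)-o(1).$$

Picking the smallest $\lambda_G$ in each tuple shows that $\mathbb E\,e(I^*)\le ds/(g+1)$. By Markov's inequality, $Ce(I^*)/N\le\delta/2$ with probability at least $0.99$. Now apply (3) to the learner that behaves as above until this round and then submits $p^{I^*}$. This gives $\mathbb E\,a_t(I^*)\ge0.64$.

Next, apply validity to the learner that submits $p^f$ in this round. This gives $\mathbb E[a_t(f)e(f)]\le\delta N=0.01ds$, and hence

$$\mathbb E\,e(f)\le(0.01+0.36+o(1))\,ds .$$

Each of the block's $gd$ groups satisfies $\mathbb E|s^{-1}\sum_{v\in G}e_v-\lambda_G|\le s^{-1/2}$. Since $g$ is fixed and $s\to\infty$, the lemma follows. ∎

**Lemma 3 (Depletion).** *Let $y_j=2^j\,\mathbb E|V_j\cap V^{\rm ex}|$. Then*
$$y_j\le y_{j-1}-\frac n{20gs}+2^jne^{-\sqrt n/8}.$$

*Proof.* Let $\mathcal G$ consist of the calibration inputs, the exposed secrets, the labeler's coins, all variables of earlier stages, and the $c_v$ and $I_t$ of stage $j$. It determines the groups, the selections and the exposed bits $e_v$.

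For unexposed users, the bits $w_{v,j}$ are uniform and have not been used before. Their $c_v$ therefore carry no information about the current $\lambda_G$ and $e_v$. This has two consequences.

First, given $\mathcal G$ and all $\lambda_G$, unexposed bits are still independent $\mathrm{Bernoulli}(\lambda_G)$. So unexposed users are kept independently with probability exactly $1/2$. By induction, $|V_{j-1}\setminus V^{\rm ex}|\sim\mathrm{Bin}(n,2^{-j})$. As $n2^{-j}\ge\sqrt n$, all groups of stage $j$ lie in $V_{j-1}$, except with probability at most $e^{-\sqrt n/8}$.

Second, suppose $G$ has $k$ exposed users, whose bits sum to $J$. Then $\mathbb E[\lambda_G\mid\mathcal G]=(J+1)/(k+2)$, and therefore

$$\mathbb E\Big[\sum_{v\in G\cap V^{\rm ex}}(e_v-\lambda_G)\ \Big|\ \mathcal G\Big]=\frac{2J-k}{k+2}=\mathbb E[2\lambda_G-1\mid\mathcal G].$$

Together, these facts give

$$\mathbb E|V_j\cap V^{\rm ex}|\le\tfrac12\mathbb E|V_{j-1}\cap V^{\rm ex}|+\tfrac12\,\mathbb E\sum_{G\text{ selected}}(2\lambda_G-1)+ne^{-\sqrt n/8}.$$

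There are $n2^{-j-1}/(gs)$ selected groups. By Lemma 2, their average value of $2\lambda_G-1$ has expectation at most $-0.2$. Multiplying by $2^j$ proves the lemma. ∎

*Proof of Theorem 4.* We have $y_0=n/2$ and $H\ge20gs$. Summing Lemma 3 over all stages gives $0\le y_H\le-n/2+o(1)$, a contradiction. ∎

## Appendix C. Proof of Theorem 5

We establish three lemmas, on stability, generalization and progress. Throughout, $L$ is large in terms of $\kappa$, and the learner's coins are fixed. A *step* is the drawing of one action, and the *transcript* is the sequence of actions. It determines all queries and answers.

We analyze the process with the calibration sequence extended indefinitely. This differs from the real process only if $N>L$, which has probability at most $e^{-L/8}$. The counts $\xi(z)=n\hat P(z)$ are then independent Poisson variables with means $nP(z)$.

**Lemma 4 (Stability).** *If $\xi$ and $\xi'$ differ by one point, every $[0,1]$-valued function $F$ of the transcript satisfies $\mathbb E_\xi F\le e^{\kappa/4}\,\mathbb E_{\xi'}F+e^{-R}$.*

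*Proof.* Let the counts differ at $z$, and call an action a *hit* if it updates $z$. Given the past, the weights of hits differ by a factor of at most $e^{2\varepsilon}\le1+3\varepsilon$, and all other weights agree.

Let $h_i$ be the conditional probability of a hit in step $i$ under $\xi$. The likelihood ratio of $\xi$ to $\xi'$ in that step is at most $e^{2\varepsilon\mathbf 1[\text{hit}]}(1+3\varepsilon h_i)$.

There are at most $R$ hits. Under $\xi$, the process $\exp(\frac12\sum h_i-\#\text{hits})$ is a supermartingale, so $\sum h_i\le4R$ except with probability at most $e^{-R}$. In that case, the total likelihood ratio is at most $e^{14\varepsilon R}=e^{\kappa/4}$. ∎

Call a step *good* if all its sets $B_j$ satisfy $|\hat P(B_j)-P(B_j)|\le\kappa P(B_j)+\tau$. The next proof adapts the monitor argument of Bassily et al. (2016).

**Lemma 5 (Generalization).** *With probability $1-o(1/L)$, all steps are good.*

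*Proof.* List the sets of all steps, padded with empty sets, as $B^1,\dots,B^m$, where $m=(2R+1)M$. Put $\lambda=\kappa/4$ and

$$\Delta_i=\xi(B^i)-e^{\kappa/2}nP(B^i),\qquad w_i=\frac{e^{\lambda\Delta_i}}{mM+\sum_le^{\lambda\Delta_l}},\qquad F_z=\sum_{i:\,z\in B^i}w_i\in[0,1].$$

For a fixed transcript, adding a point at $z$ multiplies $F_z$ by at most $e^\lambda$. Combine this with Lemma 4 and the Poisson identity $\mathbb E[\xi(z)\phi(\xi)]=nP(z)\,\mathbb E\,\phi(\xi+\mathbf 1_z)$. We obtain

$$\mathbb E[\xi(z)F_z]\le nP(z)\big(e^{\kappa/2}\,\mathbb EF_z+e^{-R}\big).$$

Summing over $z$ gives $\mathbb EW\le ne^{-R}$ for $W=\sum_iw_i\Delta_i$.

Since $xe^{\lambda x}\ge-1/\lambda$, we always have $W\ge-1/(\lambda M)$. Moreover, $W$ is a softmax average of the $\Delta_i$ and $mM$ zeros, which are at most $M^3$ numbers. Bounding the entropy of the weights gives $W\ge\max_i\Delta_i-3\lambda^{-1}\log M$. So $\max_i\Delta_i>n\tau$ implies $W\ge1$. By Markov's inequality, this has probability at most $ne^{-R}+1/(\lambda M)=o(1/L)$.

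For the other direction, use $\Delta_i=e^{-\kappa/2}nP(B^i)-\xi(B^i)$. Adding a point now multiplies $F_z$ by at least $e^{-\lambda}$. This gives $\mathbb E[\xi(z)F_z]\ge nP(z)(e^{-\kappa/2}\,\mathbb EF_z-e^{-R})$, and the rest is unchanged. Finally, $|e^{\pm\kappa/2}-1|\le\kappa$. ∎

**Lemma 6 (Progress).** *Except with probability $1/L$, the following holds. If all steps are good, then fewer than $M$ steps are taken, and the retired pairs have $P$-mass at most $1/L$.*

*Proof.* Write $r(z)$ for the level of $z$. Let $U$ count the actions other than *stop*, and define

$$\Phi=\sum_ze^{\kappa r(z)}\big(P(z)+q(z)\big)+\frac{\kappa e^{-\kappa R}}L\,U .$$

Initially, $\Phi=K+1$. An update multiplies the two terms belonging to $z$ by $e^{-s\kappa}$ and $e^{s\kappa+\kappa^2}$, respectively. Updating $B_j$ therefore changes the sum by at most

$$-\kappa e^{\kappa j}\big[s(P-q)(B_j)-2\kappa(P+q)(B_j)\big].$$

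In a good step, the bracket is at least $g_s(j)+\tau$, and $\tau\ge1/L$. Action $(s,r)$ thus changes $\Phi$ by at most

$$-\kappa\sum_{j=-R}^re^{\kappa j}g_s(j)=-\frac{\kappa e^{\kappa r}}{\varepsilon n}\sum_{l\ge1}c_l\,(S_{s,r}-S_{s,r-l}).$$

Here $c_l=(1-e^{-\kappa})e^{-\kappa(l-1)}$, and $S_{s,r}=0$ for $r<-R$. The inequality $e^x(x-y)\ge e^x-e^y$ and telescoping give

$$\sum_{r=-R}^Re^{S_{s,r}}(S_{s,r}-S_{s,r-l})\ge-l .$$

Now average over the action. The factor $e^{\kappa r}$ cancels against the factor $e^{-\kappa r}$ in its weight, the total weight is at least one, and $\sum_llc_l\le2/\kappa$. Given $\xi$ and the past, a good step therefore increases $\Phi$ by at most $4/(M\varepsilon n)\le1/M$ in expectation.

Given $\xi$, whether a step is good is determined before its action is drawn. Stop the process before the first step that is not good. The stopped value has expectation at most $K+2\le2L$, so it is at most $2L^2$ except with probability $1/L$.

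If this bound holds and all steps are good, then $U\le2L^3e^{\kappa R}/\kappa$. There are at most $T(KL+1)$ *stop* actions, so there are fewer than $M$ steps.

Finally, a retired pair $z=(x,y)$ has $q(z)=\mu(x)e^{-2\kappa r(z)+\kappa^2R}$, and $\mu(x)\ge P(z)$. It therefore contributes at least $2P(z)e^{\kappa^2R/2}\ge2L^3P(z)$ to $\Phi$. This bounds the retired mass by $1/L$. ∎

*Proof of Theorem 5.* If $S_{s,R}\ge4\log M$ for some $s$, the action *stop* has probability at most $M^{-2}$. So, except with probability $1/M$, every call ends with $S_{s,R}<4\log M$ for both signs. For the non-retired part $A'$ of $A$, this means

$$|\hat P(A')-q(A')|\le4\kappa(\hat P+q)(A')+3(2R+1)\tau+\frac{4\log M}{\varepsilon n}.$$

In a good step, also $|\hat P(A')-P(A')|\le\kappa P(A')+(2R+1)\tau$. By Lemmas 5 and 6, there is thus an event of probability at least $1-2/L$ on which every call is answered and

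$$|q(A')-P(A)|\le10\kappa P(A)+\eta_0,\qquad \eta_0=c_\kappa\frac{\log L\cdot\log(TL)}L,$$

where $c_\kappa$ depends only on $\kappa$.

It remains to specify the pseudo-labels. Let $\nu(x,y)=\mu(x)$, a known measure of total mass $K$ with $P\le\nu$. The sets $A_z=\{z':\alpha_t(z')\ge\alpha_t(z)\}$ are nested. Group them by the value of $\lfloor L\nu(A_z)\rfloor$. There are at most $KL+1$ groups, and $P$-masses within a group differ by at most $1/L$.

Call Algorithm 1 on one set per group, and let $\hat\rho(z)\ge0$ be the answer for the group of $A_z$. Return

$$\pi_t(z)=\min\Big\{1,\ \frac{\hat\rho(z)+\eta_0+1/L}{1-10\kappa}+\frac2L\Big\},$$

except that at each $x$ a label of least score receives possibility one. At that label, $\pi_t^*=1$ as well.

On the event above, all rounds satisfy

$$\min\{1,\rho_t^*+2/L\}\le\pi_t\le C\pi_t^*+O(\eta_0).$$

This proves (3) and the simultaneous statement.

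For validity, note that $\pi_t\ge2/L$ always, so $\mathrm{err}_t(\delta)=0$ for $\delta<2/L$. For $2/L\le\delta<1$, the test point is independent of $p_t$, and hence

$$\mathrm{err}_t(\delta)\le\frac2L+\Pr\Big(\rho_t^*(X,Y)\le\delta-\frac2L\Big)\le\delta .\qquad∎$$
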